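\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[parfill]{parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{The Limits of Identifying Simultaneous Equation Models from a Partly Diagonal Cumulant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

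\maketitle

\begin{abstract}
A diagonal cumulant tensor of one order $h>2$ identifies a system of $d$ simultaneous equations up to scaling and permutation. This holds for every error distribution with nonzero marginal $h$th cumulants, and the errors need not be uncorrelated. We ask how far diagonality can be weakened while keeping this guarantee. First, among assumptions that make only certain slices of the tensor diagonal, we determine exactly which identify the system in every dimension, both with and without uncorrelated errors. Within this class, uncorrelatedness is always redundant if and only if $h\in\{3,4,5,6,8\}$. Second, we bound the number of restrictions needed when arbitrary off-diagonal entries may be set to zero. For $h=3,4$, no restriction can be dropped. For fixed odd $h$, the minimum is asymptotic to $\binom{d}{(h+3)/2}$ as $d\to\infty$. For fixed even $h$, it is of order $d^{h/2+2}$. The main tool describes all linear relations between the slices of a tensor in two bases that differ by the Kronecker product of a large Hadamard matrix and a fixed matrix.
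\end{abstract}

{\small\textbf{\textit{JEL:}} C10, C30, C38}

\section{Introduction and Literature Review}

Higher-order cumulants offer a way to identify simultaneous equations without instruments. The researcher must instead assert that certain cross-cumulants of the structural errors vanish. Each such zero is an economic assumption, and their number grows quickly with the size of the system. It is therefore important to know which of them are needed.

The classical answer assumes independent non-Gaussian errors \citep{comon}. Later work keeps the errors uncorrelated and requires only that one higher cumulant tensor be diagonal \citep{guay,mz}. \citet{jiang} removes uncorrelatedness, and with it the whitening step that makes the unknown matrix orthogonal. If the $h$th cumulant of the $d$ errors is diagonal with nonzero diagonal entries, the structural matrix is identified up to scaling and permutation. This theorem uses $\binom{d+h-1}{h}-d$ zeros. In return, it has no exceptional distributions.

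Another line of work uses fewer zeros, but keeps uncorrelatedness and adds a genericity condition. \citet{mz} treat tensors that are invariant under sign changes. \citet{rsz1,rsz2} show that the $d(d-1)$ zeros implied by pairwise mean independence identify a generic tensor, and \citet{mrsz} give a one-sided version for recursive systems. These results do not determine which zeros give a guarantee like Jiang's, or whether whitening remains unnecessary when the tensor is only partly diagonal.

Our first contribution answers both questions for \emph{diagonal slices}. A slice is obtained by forcing some indices to coincide, as in the three-way array with entries $C_5(S_i,S_i,S_j,S_j,S_l)$. Theorem~\ref{thm:class} characterizes the families of slices whose diagonality identifies the model in every dimension. There is one criterion with whitening and another without it. They agree for all families exactly when $h\in\{3,4,5,6,8\}$. The criterion without whitening depends on $h$ modulo $4$, because at orders $6,10,14,\dots$ the cumulant can supply its own substitute for the covariance matrix.

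Our second contribution concerns arbitrary sets of zeros. Put $r=\lfloor h/2\rfloor+2$. Theorem~\ref{thm:count} shows that $\binom dr+O(d^{r-1})$ zeros suffice, which is asymptotically one for each group of $r$ errors. For odd $h$ this is optimal, including the leading constant. For even $h$ it is optimal up to a factor depending on $h$; we do not determine that factor when $h\ge6$. For skewness and kurtosis, Jiang's assumption cannot be weakened by even one entry, whether or not the errors are uncorrelated.

The negative results exhibit particular pairs of observationally equivalent models, so they are consistent with generic identification. In the classification, we do not quantify the dimension at which a failure first occurs. Sections~2--4 set up the problem, Section~5 proves the main results, and Section~6 shows that root-$n$ estimation survives the relaxation. Two constructions are deferred to the Appendix.

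\section{Preliminaries: Cumulants in Two Bases}

Fix $h\ge3$, and write
\[
k=\lfloor (h-1)/2\rfloor,\qquad r=\lfloor h/2\rfloor+2=h-k+1 .
\]
All random vectors have finite $h$th moments. We view the $h$th cumulant of $S\in\R^d$ as the symmetric linear functional
\[
T(w_1\otimes\dots\otimes w_h)=C_h(w_1^\top S,\dots,w_h^\top S)
\]
on $(\R^d)^{\otimes h}$. Given a nonsingular matrix $G$, let $u_1,\dots,u_d$ be the standard basis and let $v_1,\dots,v_d$ be the rows of $G$. Thus
\[
v_j=\sum_iG_{ji}u_i,\qquad u_i=\sum_j(G^{-1})_{ij}v_j .
\]
For $\mathbf i=(i_1,\dots,i_h)$, put $u_{\mathbf i}=u_{i_1}\otimes\dots\otimes u_{i_h}$, and define $v_{\mathbf i}$ likewise. The entries of $C_h(S)$ are the numbers $T(u_{\mathbf i})$, and those of $C_h(GS)$ are $T(v_{\mathbf i})$. We denote their diagonal entries by $\kappa_i$ and $\kappa_j'$.

We use two standard facts.

\begin{enumerate}
\item \textbf{Realization.} For any symmetric tensor $T$ of order $h$ and all small $\epsilon>0$, there is an $S$ with $\Var(S)=I$ and $C_h(S)=\epsilon T$. Indeed, let $\varphi$ be the standard normal density. No nonzero polynomial is orthogonal in $L^2(\varphi)$ to all bounded functions. Hence there is a bounded $\psi$ such that the moments of $\psi\varphi$ vanish below order $h$ and equal $T$ at order $h$. The density $(1+\epsilon\psi)\varphi$ has the required properties.

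\item \textbf{Embedding.} Appending coordinates that are independent of each other and of $S$ creates no new nonzero off-diagonal cumulants. We may give them unit variance and nonzero $h$th cumulant, and extend $G$ by an identity block.
\end{enumerate}

For a set partition $\rho$ of the positions $\{1,\dots,h\}$, define
\[
U_\rho=\spn\{u_{\mathbf i}:\mathbf i\text{ is constant on each block of }\rho\},
\]
and define $V_\rho$ in the same way from the $v_{\mathbf i}$. We write $\rho\le\pi$ if $\rho$ refines $\pi$, in which case $U_\pi\subseteq U_\rho$. A superscript, as in $V_\rho^G$, specifies the matrix when needed. We also put
\[
\cQ(G)=\spn\{u_i\otimes u_i\}\cap\spn\{v_j\otimes v_j\}.
\]
This is the space of diagonal matrices of the form $G^\top DG$ with $D$ diagonal.

Call $\rho$ and $\tau$ \emph{compatible} if a nonsingleton block of $\rho$ can meet a nonsingleton block of $\tau$ only when the two are the same two-element set. Such a set is a \emph{shared pair}. Equivalently, there are no three distinct positions $a,b,c$ with $a,b$ in one block of $\rho$ and $b,c$ in one block of $\tau$. For compatible partitions we can intersect factor by factor. Up to the order of the positions,
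\begin{equation}\label{eq:product}
U_\rho\cap V_\tau=\cQ(G)^{\otimes e}\otimes\bigotimes_{B}\spn_i\{u_i^{\otimes|B|}\}\otimes\bigotimes_{B'}\spn_j\{v_j^{\otimes|B'|}\}\otimes(\R^d)^{\otimes z}.
\end{equation}
Here $e$ counts the shared pairs, $B$ and $B'$ run over the other nonsingleton blocks of $\rho$ and $\tau$, and $z$ counts the common singletons.

\section{Model Setup}

The observed vector $X\in\R^d$ satisfies $\Lambda X=S$, where $S$ contains the structural errors and $d\ge2$. A \emph{pattern} $Z$ is a set of off-diagonal entries of a symmetric tensor of order $h$. Entries that differ only in the order of their indices are counted once. The assumptions are:

\begin{itemize}
\item[A1)] \textbf{Invertibility:} $\Lambda$ is nonsingular.
\item[A2)] \textbf{Nonzero marginal cumulants:} $\kappa_i\ne0$ for every $i$.
\item[A3)] \textbf{Zero restrictions:} the entries of $C_h(S)$ that belong to $Z$ vanish.
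\end{itemize}

We write A3($Z$) to indicate the pattern. \citet{jiang} takes $Z$ to be all off-diagonal entries.

Let $\lambda=(\lambda_1,\dots,\lambda_\ell)$ be an unordered list of positive integers with sum $h$. Exponents denote repetition, so $(2^2,1^3)=(2,2,1,1,1)$. The \emph{$\lambda$-slice} of $C_h(S)$ is diagonal if
\[
C_h(\underbrace{S_{i_1},\dots,S_{i_1}}_{\lambda_1},\dots,\underbrace{S_{i_\ell},\dots,S_{i_\ell}}_{\lambda_\ell})=0
\qquad\text{unless } i_1=\dots=i_\ell .
\]
For a family $\cL$ of such lists, A3($\cL$) says that the $\lambda$-slice is diagonal for every $\lambda\in\cL$. Merging two parts of $\lambda$ gives a weaker condition, and the condition for $(h)$ is empty. We therefore always take $\cL$ to contain $(h)$ and to be closed under merging. Some examples follow.

\begin{itemize}
\item \textbf{Full diagonality} is the family generated by $(1^h)$.
\item \textbf{Pairwise mean independence} makes the $(h-1,1)$-slice diagonal \citep{rsz2}.
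\item \textbf{Independence within every group of $s$ errors} makes all slices with at most $s$ parts diagonal.
\end{itemize}

Assumptions A2 and A3 are unchanged if an independent Gaussian vector with any covariance is added to $S$. They therefore allow correlated Gaussian measurement errors and omitted variables.

\section{Identification Concept: Identification at Every Admissible Distribution}

Any rival structural matrix has the form $G\Lambda$, with errors $GS$. Call $G$ \emph{monomial} if it is a permutation matrix times a nonsingular diagonal matrix.

\begin{definition}
A pattern $Z$ \emph{identifies} if every nonsingular $G$ for which some $S$ and $GS$ both satisfy A2 and A3($Z$) is monomial. It \emph{identifies under whitening} if this holds when $\Var(S)$ and $\Var(GS)$ are also required to be diagonal. A family $\cL$ has either property if its pattern has that property in every dimension $d$.
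\end{definition}

When a pattern fails, two inequivalent structural matrices fit the entire distribution of $X$, so no estimator can distinguish them. By embedding, a family that fails in one dimension fails in all larger dimensions.

\section{Identification}

\subsection{Identification Using Diagonal Slices}

For an integer $e\ge0$, consider the following condition on $\cL$.

\begin{itemize}
\item[$(B_e)$] There are positive integers $a,b,c$ with $2e+a+b+c=h$ such that
\[
(2^e,a,1^{b+c})\in\cL\qquad\text{and}\qquad(2^e,b,c,1^a)\in\cL .
\]
\end{itemize}

The first lemma explains the role of this condition.

\begin{lemma}\label{lem:suff}
Let $S$ satisfy A2, let $S$ and $GS$ satisfy A3($\cL$), and assume $(B_e)$. If $e\ge1$, assume also that $G\Omega G^\top$ is diagonal for some nonsingular diagonal $\Omega$. Then $G$ is monomial.
\end{lemma}

\begin{proof}
If $e\ge1$, put $\Omega'=G\Omega G^\top$. Then $\Omega^{-1}=G^\top\Omega'^{-1}G$, that is,
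\[
\theta:=\sum_i\Omega_{ii}^{-1}\,u_i\otimes u_i=\sum_j(\Omega'_{jj})^{-1}\,v_j\otimes v_j .
\]
For any $i$ and any $j\ne l$, consider
\[
x=\theta^{\otimes e}\otimes u_i^{\otimes a}\otimes v_j^{\otimes b}\otimes v_l^{\otimes c},
\]
where factors involving $\Omega$ are omitted if $e=0$. The expansion of $x$ in the $u$-basis stays within the $(2^e,a,1^{b+c})$-slice. Hence $T(x)=\kappa_i\Omega_{ii}^{-e}G_{ji}^bG_{li}^c$. Its expansion in the $v$-basis stays within the $(2^e,b,c,1^a)$-slice and has no diagonal term. Hence $T(x)=0$. Each column of the nonsingular matrix $G$ therefore has just one nonzero entry.
\end{proof}

This proof uses a tensor on which both models prescribe the value of $T$. Disagreement on such a tensor is the only thing that can prevent the two models from holding together. Given $Z$ and $G$, let $\cI$ be the span of the $u_{\mathbf i}$ with $\mathbf i$ diagonal or in $Z$. Let $\Delta$ be the functional equal to $1$ on each $u_i^{\otimes h}$ and to $0$ on all other $u_{\mathbf i}$. Define $\cI'$ and $\Delta'$ in the same way from the $v$-basis.

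\begin{lemma}\label{lem:glue}
If $\Delta=\Delta'$ on $\cI\cap\cI'$, there is an $S$ with $\Var(S)=I$ such that $S$ and $GS$ both satisfy A2 and A3($Z$).
\end{lemma}

\begin{proof}
There is a functional on $\cI+\cI'$ that equals $\Delta$ on $\cI$ and $\Delta'$ on $\cI'$. Extend it to all tensors and average over permutations of the $h$ positions. Both restrictions are preserved, since $\cI,\cI',\Delta,\Delta'$ are invariant under these permutations. Now apply realization.
\end{proof}

We thus need matrices for which $\cI\cap\cI'$ can be computed. The difficulty is that an intersection of two sums can be larger than the sum of the pairwise intersections. Let
\[
H=\bigl(\tfrac12\mathbf 1\mathbf 1^\top-I_4\bigr)^{\otimes m},\qquad t=4^m .
\]
This is a symmetric orthogonal $t\times t$ matrix with entries $\pm t^{-1/2}$, and $H\mathbf 1=\mathbf 1$.

\begin{lemma}\label{lem:structure}
Fix a nonsingular matrix $K$ and let $G=H\otimes K$. For all sufficiently large $m$ and every collection $\cP$ of set partitions of $\{1,\dots,h\}$,
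\[
\Bigl(\sum_{\rho\in\cP}U_\rho\Bigr)\cap\Bigl(\sum_{\tau\in\cP}V_\tau\Bigr)
=\sum_{\substack{\rho,\tau\in\cP\\ \text{compatible}}}U_\rho\cap V_\tau .
\]
Moreover, $\cQ(G)=\cQ(H)\otimes\cQ(K)$, and $\cQ(H)$ is spanned by $\delta=\sum_{i\le t}u_i\otimes u_i$.
\end{lemma}

The proof is in Appendix~\ref{app:structure}. For a family $\cL$, we apply the lemma to the set partitions whose lists of block sizes belong to $\cL$. The left side is then $\cI\cap\cI'$. The next lemma limits the terms on the right.

\begin{lemma}\label{lem:comb}
Let $\rho,\tau$ be compatible, with block sizes in $\cL$ and with $e$ shared pairs. Put $\nu=h-2e$. If $(B_e)$ fails, then either $\nu\le2$, or the remaining $\nu$ positions consist of one block of $\rho$ and one block of $\tau$, each of size $\nu/2$.
\end{lemma}

\begin{proof}
Suppose $\nu\ge3$. Each partition has an unshared nonsingleton block. Otherwise $(2^e,1^\nu)\in\cL$, which gives $(B_e)$ with $(a,b,c)=(1,\nu-2,1)$.

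Let $a$ be the number of positions covered by the unshared nonsingleton blocks of $\rho$. Merging these blocks gives $(2^e,a,1^{\nu-a})\in\cL$. Those $a$ positions are singletons of $\tau$. If $\tau$ had at least two blocks on the other $\nu-a$ positions, merging them into two would give $(2^e,b,c,1^a)\in\cL$, and hence $(B_e)$. So these positions form one block of $\tau$. By symmetry, the first $a$ positions form one block of $\rho$.

If the sizes differ, we may assume $a<\nu-a$. Then $(2^e,a,1^{\nu-a})$ can be merged to $(2^e,\nu-a-1,1,1^a)$, which again gives $(B_e)$.
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:class}
Let $h\ge3$, and let $\cL$ be a family of slices closed under merging.
\begin{enumerate}[(i)]
\item $\cL$ identifies under whitening if and only if $(B_e)$ holds for some $e\ge0$.
\item $\cL$ identifies if and only if either $(B_0)$ holds, or
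\begin{equation}\label{eq:mod4}
h\equiv2\pmod 4,\qquad (h/2,1^{h/2})\in\cL,\qquad\text{and $(B_e)$ holds for some $e\ge0$.}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Under whitening, apply Lemma~\ref{lem:suff} with $\Omega=\Var(S)$, whose diagonal is positive by A2. Under $(B_0)$ the lemma applies directly. Under \eqref{eq:mod4}, we evaluate $T(u_i^{\otimes h/2}\otimes v_j^{\otimes h/2})$ in both bases and obtain
\begin{equation}\label{eq:half}
\kappa_i\,G_{ji}^{h/2}=\kappa_j'\,(G^{-1})_{ij}^{h/2}.
\end{equation}
Since $h/2$ is odd, real roots of this order exist and are unique. Let $\Omega$ and $\Omega'$ be the diagonal matrices of the roots of the $\kappa_i$ and the $\kappa_j'$. Then \eqref{eq:half} says that $\Omega G^\top=G^{-1}\Omega'$. Hence $G\Omega G^\top=\Omega'$, and Lemma~\ref{lem:suff} applies again.

\emph{Necessity in (i).} Suppose every $(B_e)$ fails, and take $G=H$ with $m$ large. By \eqref{eq:product} and Lemmas~\ref{lem:structure} and~\ref{lem:comb}, $\cI\cap\cI'$ is spanned by tensors of the following two kinds, up to the order of the positions:
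\[
\delta^{\otimes e}\otimes w\quad\text{with $w$ of order $\nu\le2$},
\qquad\qquad
\delta^{\otimes e}\otimes u_i^{\otimes\nu/2}\otimes v_j^{\otimes\nu/2}.
\]
On the first kind, $\Delta$ and $\Delta'$ take the values $\langle\sum_iu_i^{\otimes\nu},w\rangle$ and $\langle\sum_jv_j^{\otimes\nu},w\rangle$. These agree for $\nu=0,1,2$, because $H$ is symmetric and orthogonal and $H\mathbf 1=\mathbf 1$. On the second kind, both take the value $H_{ji}^{\nu/2}$. Lemma~\ref{lem:glue} gives a counterexample with $\Var(S)=\Var(GS)=I$.

\emph{Necessity in (ii).} Suppose $(B_0)$ and \eqref{eq:mod4} both fail. If every $(B_e)$ fails, part (i) applies. We may therefore assume that $h\not\equiv2\pmod4$ or that $(h/2,1^{h/2})\notin\cL$. Define
\begin{equation}\label{eq:K0}
K_0=\frac1{\sqrt2}\begin{pmatrix}R&F\\R&-F\end{pmatrix},\qquad
R=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix},\qquad
F=\frac14\begin{pmatrix}5&3\\3&5\end{pmatrix}.
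\end{equation}
The matrix $K_0^{-\top}$ is obtained by replacing $F$ with $F^{-1}$, which only changes signs. Hence $K_0$ and $K_0^{-\top}$ have the same entries in absolute value.

We also have $\cQ(K_0)=0$. To see this, let $D_1,D_2$ be diagonal and suppose $K_0^\top\diag(D_1,D_2)K_0$ is diagonal. Its off-diagonal block forces $D_1=D_2=\diag(x,y)$. Its two diagonal blocks then force $x-y=0$ and $x+y=0$.

Take $G=H\otimes K_0$ with $m$ large. Since $\cQ(G)=0$, every term in Lemma~\ref{lem:structure} with a shared pair vanishes. By Lemma~\ref{lem:comb}, the remaining terms are spanned by rearrangements of $u_i^{\otimes h/2}\otimes v_j^{\otimes h/2}$. They occur only if $h$ is even and $(h/2,1^{h/2})\in\cL$, and in that case $h/2$ is even by assumption. On such a tensor, $\Delta$ and $\Delta'$ take the equal values $G_{ji}^{h/2}$ and $(G^{-1})_{ij}^{h/2}$. Lemma~\ref{lem:glue} completes the proof.
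\end{proof}

Expanding a cross-cumulant of two rival errors in the true errors is a familiar step in independent component analysis \citep{comon}. Contracting pairs of indices after whitening also appears in \citet{cardoso} and \citet{mz}. The main content of Theorem~\ref{thm:class} is the converse: if these simple identities do not identify a family of slices, then no argument does.

The theorem shows how far the dispensability of whitening extends. Note first that the two lists in $(B_e)$ have $h+3$ parts in total. Consequently,
\begin{equation}\label{eq:parts}
\text{if some $(B_e)$ holds, then $\cL$ contains a list with exactly $r$ parts.}
\end{equation}

\begin{corollary}\label{cor:orders}
If $h\in\{3,4,5,6,8\}$, every family of slices that identifies under whitening also identifies without it. For every other $h\ge3$, some single slice identifies under whitening but fails without it in all sufficiently large dimensions.
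\end{corollary}

\begin{proof}
The list $(k,1^{h-k})$ yields $(B_0)$ with $(a,b,c)=(k,h-k-1,1)$. For $h\le6$ it is the only list with $r$ parts. For $h=8$ the only other one is $(2^2,1^4)$, which yields $(B_0)$ with $(a,b,c)=(4,2,2)$. The first claim follows from \eqref{eq:parts}.

For the second, let $\cL$ be generated by $(2^{k-1},1^\nu)$, where $\nu=3$ for odd $h$ and $\nu=4$ for even $h$. Then $(B_{k-1})$ holds. Every member of $\cL$ has at most $\nu$ parts equal to $1$. Hence each of $(B_0)$ and \eqref{eq:mod4} requires $h\le2\nu$. This is false for odd $h\ge7$ and for even $h\ge10$.
\end{proof}

\begin{remark}[The congruence matters]
For even $h\ge10$, let $\cL$ be generated by $(2^{h/2-2},1^4)$ and $(h/2,1^{h/2})$. Then $(B_{h/2-2})$ holds. Every member has at most $h/2$ parts equal to $1$, so $(B_0)$ would require $(b,c,1^{h/2})\in\cL$. This list has too many ones to come from the first generator and too many parts to come from the second. So the family identifies at orders $10,14,18,\dots$ and fails at orders $12,16,20,\dots$.
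\end{remark}

\subsection{Extension to Arbitrary Zero Restrictions}

We now allow any pattern, including patterns that treat the errors asymmetrically. Let $N_h(d)$ be the least size of a pattern that identifies in dimension $d$.

For the upper bound, let $Z^*$ consist of the off-diagonal entries in which some index appears at least $k+1$ times, or the smallest index appears at least $k$ times. These entries have at most $r$ distinct indices, and each set of $r$ indices carries exactly one of them. Thus
\begin{equation}\label{eq:size}
|Z^*|=\binom dr+O(d^{r-1}).
\end{equation}

\begin{lemma}\label{lem:ordered}
If $S$ satisfies A2, and $S$ and $GS$ satisfy A3($Z^*$), then $G$ is monomial.
\end{lemma}

\begin{proof}
Put $g_i=G_{1i}$ and $\beta_i=(G^{-1})_{i1}$. Since $h-k\ge k+1$, we can evaluate $T(v_1^{\otimes k}\otimes u_i^{\otimes(h-k)})$ in both bases:
\[
\kappa_i\,g_i^k=\kappa_1'\,\beta_i^{h-k}.
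\]
It follows that $\kappa_1'\ne0$, and that $g_i\neq0$ exactly when $\beta_i\ne0$. Let $i$ be the smallest index with $g_i\ne0$, and let $l>i$. Consider
\[
x=v_1^{\otimes k}\otimes u_i^{\otimes(h-k-1)}\otimes u_l .
\]
Each term of its $u$-expansion is off-diagonal and has smallest index $i$, which appears at least $h-k-1\ge k$ times. So $T(x)=0$. The $v$-expansion gives $T(x)=\kappa_1'\beta_i^{h-k-1}\beta_l$. Hence $\beta_l=g_l=0$ for all $l\ne i$.

Thus $v_1$ is a multiple of $u_i$, and $\spn\{u_l:l\ne i\}=\spn\{v_j:j\ne1\}$. Delete $S_i$ and $(GS)_1$. The remaining vectors satisfy the same hypotheses with their inherited orderings, so induction on $d$ finishes the proof.
\end{proof}

For a matching lower bound, we need a counterexample that can be placed inside any positive fraction of the $r$-element sets. The next lemma, proved in Appendix~\ref{app:color}, provides one.

\begin{lemma}\label{lem:color}
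Let $h\ge5$ be odd. There is an integer $n_0$ with the following property. Divide $rn_0$ indices into $r$ colors of equal size. The pattern of all off-diagonal entries that have at most $r$ distinct indices and miss at least one color does not identify.
\end{lemma}

\begin{theorem}\label{thm:count}
\leavevmode
\begin{enumerate}[(i)]
\item If $h\in\{3,4\}$, then $N_h(d)=\binom{d+h-1}{h}-d$ for every $d\ge2$. No smaller pattern identifies even under whitening.
\item If $h\ge5$ is fixed and odd, then $N_h(d)=(1+o(1))\binom dr$ as $d\to\infty$.
\item If $h\ge6$ is fixed and even, there is a $c_h>0$ such that $c_h\binom dr\le N_h(d)\le(1+o(1))\binom dr$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
All upper bounds follow from Lemma~\ref{lem:ordered} and \eqref{eq:size}.

\emph{(i)} There are six types of off-diagonal entry. For each type, the table gives a form $f$ with nonzero pure powers and one mixed monomial, of that type. It also gives the normal vector of a nonmonomial orthogonal reflection $G$ that preserves $f$.
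\begin{center}
\begin{tabular}{lll}
\toprule
Type & Form & Normal vector\\
\midrule
$(2,1)$ & $f_1=2x^3+9x^2y-2y^3$ & $(1,-2)$\\
$(1,1,1)$ & $f_2=x^3+y^3+z^3-3xyz$ & $(1,1,-2)$\\
$(3,1)$ & $f_3=x^4+24x^3y-8y^4$ & $(1,-2)$\\
$(2,2)$ & $f_4=(x^2+y^2)^2$ & $(1,-2)$\\
$(2,1,1)$ & $f_5=x^4+2y^4+2z^4+12x^2yz$ & $(\sqrt2,-1,1)$\\
$(1,1,1,1)$ & $f_6=x^4+y^4+z^4+w^4-12xyzw$ & $(1,1,1,1)$\\
\bottomrule
\end{tabular}
\end{center}
Invariance of $f_4$ is immediate. With $\xi=2x+y$ and $\eta=x-2y$, the forms
\[
5f_1=2\xi^3-3\xi\eta^2,\qquad 25f_3=8\xi^4-24\xi^2\eta^2-7\eta^4
\]
are even in $\eta$. With $s=x+y+z$, we have $2f_2=3s(x^2+y^2+z^2)-s^3$. With $\xi=(y+z)/\sqrt2$ and $\eta=(y-z)/\sqrt2$, the form
\[
f_5=x^4+\eta^4+\xi^4+6\xi^2(x^2+\eta^2)-6x^2\eta^2
\]
is symmetric in $x$ and $\eta$. Finally, let $\xi_0,\dots,\xi_3$ be the four forms $(x\pm y\pm z\pm w)/2$ with an even number of minus signs. Then $f_6=3\sum_{a<b}\xi_a^2\xi_b^2-\frac12\sum_a\xi_a^4$ is even in each of them.\footnote{The cubic $f_2$ is a classical member of the Hesse pencil, and $f_6$ is, up to the sign of a variable, a quartic studied by \citet{mukai}. The tensor of $f_2$ has a nonzero diagonal and a continuum of orthogonal eigenbases. The order-three criterion in Theorem~4.1 of the preprint \citet{rsz2} therefore does not hold as stated in dimension three. This does not contradict their generic identification theorem.}

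Suppose $Z$ omits an entry. On the indices of that entry, realize a small multiple of the corresponding $f$ as the polynomial $a\mapsto\kappa_h(a^\top S)$. Then $C_h(GS)=C_h(S)$ and $\Var(GS)=\Var(S)=I$. Embedding gives a counterexample for $Z$.

\emph{(ii)} We use the following theorem of \citet{erdos}. Given $r,n_0$ and $\eta>0$, there is an integer $M$ such that every collection of at least $\eta\binom Mr$ $r$-subsets of an $M$-set contains all transversals of some $r$ disjoint sets of size $n_0$. The sampling step below is the usual supersaturation argument \citep{es}.

Fix $\epsilon>0$ and suppose $|Z|\le(1-\epsilon)\binom dr$. Call an $r$-set \emph{free} if it is not the set of distinct indices of an entry of $Z$. At least a fraction $\epsilon$ of all $r$-sets are free. Take $n_0$ from Lemma~\ref{lem:color}, take $M$ for $\eta=\epsilon/2$, and choose an $M$-subset of $\{1,\dots,d\}$ uniformly at random.

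With probability at least $\epsilon/2$, at least a fraction $\epsilon/2$ of its $r$-subsets are free. The probability that it contains the indices of some entry of $Z$ with more than $r$ distinct indices is at most $|Z|(M/d)^{r+1}=O(1/d)$. For large $d$, some $M$-subset has the first property and contains no such entry.

This subset contains $r$ disjoint sets of size $n_0$ whose transversals are all free. Use them as colors. Every entry of $Z$ within their union has at most $r$ distinct indices and misses a color. By Lemma~\ref{lem:color} and embedding, $Z$ does not identify.

\emph{(iii)} By \eqref{eq:parts} and Theorem~\ref{thm:class}, the family of lists with fewer than $r$ parts fails in some dimension $d_0\ge r$. If $Z$ identifies and $d\ge d_0$, every $d_0$-set must therefore contain the indices of an entry of $Z$ with at least $r$ distinct indices. One entry serves at most $\binom{d-r}{d_0-r}$ such sets. Hence $|Z|\ge\binom dr/\binom{d_0}r$.
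\end{proof}

\section{Estimation}

The weaker assumptions still permit estimation at the usual rate. We use a minimum distance estimator, as \citet{mz} do under whitening. For a matrix $L$ with unit diagonal, let $g(L)$ collect the entries of $C_h(LX)$ that belong to $Z$. Let $\hat g(L)$ be its plug-in estimate from $n$ observations, and let $\hat\Lambda$ minimize $\|\hat g(L)\|^2$ over a parameter set $\Theta$.

\begin{theorem}
Let $Z$ be $Z^*$ or the pattern of a family that identifies. Assume A1--A3, i.i.d.\ sampling and $\mathbb E\|X\|^{2h}<\infty$. Let $\Theta$ be a compact set of nonsingular matrices with unit diagonal. Assume that $\Lambda$ is interior to $\Theta$ among matrices with unit diagonal, and that $\Theta$ contains no other matrix $G\Lambda$ with $G$ monomial. Then $\hat\Lambda$ is consistent, and $\sqrt n(\hat\Lambda-\Lambda)$ is asymptotically normal with mean zero.
\end{theorem}

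\begin{proof}
The sufficiency proofs in Section~5 use A2 only for $S$. Hence $\Lambda$ is the only zero of $g$ in $\Theta$. Since $\hat g\to g$ uniformly in probability, $\hat\Lambda$ is consistent.

In every case considered, $Z$ contains all off-diagonal entries in which an index appears at least $h-2$ times. So along $L=(I+\epsilon E)\Lambda$, the entry $(i,\dots,i,j)$ with $j\ne i$ has derivative $\kappa_iE_{ji}$ at $\epsilon=0$. If all these derivatives vanish, $E$ is diagonal, and the normalization gives $E=0$. The Jacobian $J$ of $g$ with respect to the off-diagonal entries of $L$ therefore has full column rank at $\Lambda$.

The first-order condition now shows that the off-diagonal entries of $\sqrt n(\hat\Lambda-\Lambda)$ equal $-(J^\top J)^{-1}J^\top\sqrt n\,\hat g(\Lambda)+o_p(1)$. The vector $\hat g(\Lambda)$ is a polynomial in sample moments of order at most $h$, so the central limit theorem and the delta method apply.
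\end{proof}

\appendix
\bigskip
\noindent{\textbf{\Large Appendix}}

\section{Proof of Lemma~\ref{lem:structure}}\label{app:structure}

We use the incoherence of the standard and Hadamard bases, the property behind discrete uncertainty principles \citep{ds}. Here it makes two families of projections almost commute. Norms of matrices are operator norms, and $\circ$ is the entrywise product.

\begin{lemma}\label{lem:angle}
Let $M_1,\dots,M_\ell$ be orthogonal matrices of the same size, and let $a,c\ne b$ be positions. Let $x$ be a tensor supported on tuples with $i_a=i_b$, and $y$ a tensor supported on tuples with $i_b=i_c$. Then
\[
|\langle x,(M_1\otimes\dots\otimes M_\ell)y\rangle|\le\mu\|x\|\|y\|,
\qquad
\mu=\begin{cases}\max_{i,j}|(M_b)_{ij}|,&a\ne c,\\ \|M_a\circ M_b\|,&a=c.\end{cases}
\]
\end{lemma}

\begin{proof}
The other positions contribute an orthogonal Kronecker factor, which does not affect the operator norm, so we omit them. If $a\neq c$, write $x=\sum_iu_i\otimes u_i\otimes x_i$ and $y=\sum_jy_j\otimes u_j\otimes u_j$. The inner product is
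\[
\sum_{i,j}(M_ay_j)_i\,(M_b)_{ij}\,(M_c^\top x_i)_j,
\]
and Cauchy--Schwarz gives the bound. If $a=c$, the inner product is the bilinear form with matrix $M_a\circ M_b$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $(Y_\pi)$ and $(Y'_\sigma)$ be families of subspaces of a fixed Euclidean space, indexed by the set partitions of $\{1,\dots,h\}$. Assume that $Y_\rho\subseteq Y_\pi$ and $Y'_\rho\subseteq Y'_\pi$ whenever $\rho\le\pi$. For all sufficiently large $m$,
\[
\Bigl(\sum_\pi U^H_\pi\otimes Y_\pi\Bigr)\cap\Bigl(\sum_\sigma V^H_\sigma\otimes Y'_\sigma\Bigr)
=\sum_{\pi,\sigma\text{ compatible}}(U^H_\pi\cap V^H_\sigma)\otimes(Y_\pi\cap Y'_\sigma).
\]
\end{lemma}

\begin{proof}
Put $\epsilon=t^{-1/2}$. Constants in $O(\epsilon)$ depend only on $h$ and the two families. Let $P_\pi$, $Q_\sigma$ and $R_{\pi\sigma}$ be the orthogonal projections onto $U^H_\pi$, $V^H_\sigma$ and their intersection.

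If $\pi,\sigma$ are incompatible, Lemma~\ref{lem:angle} gives $\|P_\pi Q_\sigma\|\le\epsilon$, and so $R_{\pi\sigma}=0$. If they are compatible, then $P_\pi Q_\sigma=R_{\pi\sigma}$. It suffices to check this on a shared pair. There $\langle u_i\otimes u_i,v_j\otimes v_j\rangle=1/t$, so the product of the two projections is $t^{-1}\delta\delta^\top$, the projection onto the line through $\delta$. This also proves that $\cQ(H)=\R\delta$. In all cases, taking transposes gives
\[
P_\pi Q_\sigma=R_{\pi\sigma}+O(\epsilon)=Q_\sigma P_\pi+O(\epsilon).
\]

Let $\tilde P_\pi$ project onto the span of the $u_{\mathbf i}$ whose pattern of equal indices is exactly $\pi$, and define $\tilde Q_\sigma$ likewise. Then $\sum_\pi\tilde P_\pi=I$ and $P_\pi=\sum_{\pi'\ge\pi}\tilde P_{\pi'}$. By M\"obius inversion, each $\tilde P_\pi$ is a linear combination of the $P_{\pi'}$ with coefficients independent of $m$. The same holds for $\tilde Q_\sigma$. So every $P$ or $\tilde P$ commutes with every $Q$ or $\tilde Q$ up to $O(\epsilon)$. In particular,
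\begin{equation}\label{eq:almost}
\tilde P_\pi\tilde Q_\sigma=\tilde P_\pi P_\pi\tilde Q_\sigma Q_\sigma=\tilde P_\pi\tilde Q_\sigma R_{\pi\sigma}+O(\epsilon).
\end{equation}

The right side of the claimed identity is contained in the left. If the inclusion is strict, choose a unit vector $x$ in the left side that is orthogonal to the right side. Write $x=\sum_{\pi,\sigma}x_{\pi\sigma}$, where $x_{\pi\sigma}=\tilde P_\pi\tilde Q_\sigma x$ and these operators act on the first tensor factor.

Fix $\pi,\sigma$. Let $E$, $E'$ and $E''$ be the orthogonal projections onto $Y_\pi$, $Y'_\sigma$ and $Y_\pi\cap Y'_\sigma$, acting on the second factor. The operator $\tilde P_\pi$ kills $U^H_\rho$ unless $\rho\le\pi$. Monotonicity therefore gives $(I-E)\tilde P_\pi x=0$, and similarly $(I-E')\tilde Q_\sigma x=0$. Hence
\[
(I-E)x_{\pi\sigma}=O(\epsilon),\qquad (I-E')x_{\pi\sigma}=0 .
\]
On the second factor, $(I-E)+(I-E')$ is positive semidefinite with kernel $Y_\pi\cap Y'_\sigma$. Multiplying by its pseudoinverse, which does not depend on $m$, yields $(I-E'')x_{\pi\sigma}=O(\epsilon)$. By \eqref{eq:almost},
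\[
x_{\pi\sigma}=\tilde P_\pi\tilde Q_\sigma(R_{\pi\sigma}\otimes E'')x+O(\epsilon)=O(\epsilon),
\]
since $x$ is orthogonal to the right side. Summing over $\pi,\sigma$ gives $1=\|x\|=O(\epsilon)$, which is false for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Regrouping tensor factors gives $U_\rho=U_\rho^H\otimes U_\rho^K$ and $V_\tau=V_\tau^H\otimes V_\tau^K$. The same regrouping gives $\cQ(G)=\cQ(H)\otimes\cQ(K)$. Define the monotone families
\begin{equation}\label{eq:Y}
Y_\pi=\sum_{\rho\in\cP,\ \rho\le\pi}U^K_\rho,\qquad Y'_\sigma=\sum_{\tau\in\cP,\ \tau\le\sigma}V^K_\tau .
\end{equation}
Then $\sum_{\rho\in\cP}U_\rho=\sum_\pi U^H_\pi\otimes Y_\pi$, and likewise for $V$.

Fix compatible $\pi,\sigma$. We choose a basis of the tensor space for $K$, factor by factor. On an unshared nonsingleton block of $\pi$, use the $u$-basis. On such a block of $\sigma$, use the $v$-basis. On a shared pair, use a basis that contains bases of both $\spn\{u_i\otimes u_i\}$ and $\spn\{v_j\otimes v_j\}$. On a common singleton, use any basis. Every $U_\rho^K$ with $\rho\le\pi$ and every $V^K_\tau$ with $\tau\le\sigma$ is spanned by a subset of the resulting product basis. Hence
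\begin{equation}\label{eq:dist}
Y_\pi\cap Y'_\sigma=\sum_{\substack{\rho,\tau\in\cP\\ \rho\le\pi,\ \tau\le\sigma}}U^K_\rho\cap V^K_\tau .
\end{equation}
Each pair $\rho,\tau$ in this sum is compatible, and $(U^H_\pi\cap V^H_\sigma)\otimes(U^K_\rho\cap V^K_\tau)\subseteq U_\rho\cap V_\tau$. Lemma~\ref{lem:transfer} now gives one inclusion, and the other is immediate.
\end{proof}

\section{Proof of Lemma~\ref{lem:color}}\label{app:color}

Here $h=2k+1$, $k\ge2$ and $r=k+2$. Divide $rq$ indices into $r$ colors of size $q$. Call a tuple \emph{full} if it uses every color. We first choose the matrix $K$. In the next lemma, $u$ and $v$ are the two bases associated with $K$.

\begin{lemma}\label{lem:K}
For some $q$ there is a nonsingular $rq\times rq$ matrix $K$ with $\cQ(K)=0$ and the following property. Suppose
\begin{equation}\label{eq:form}
x=\sum_jv_j^{\otimes k}\otimes W_j,
\end{equation}
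where each $W_j$ has order $k+1$ and is supported, in the $u$-basis, on tuples with at most two distinct indices. If the coefficients of $x$ at all full tuples vanish in both bases, then $x=0$. The same holds with $u$ and $v$ exchanged.
\end{lemma}

\begin{proof}
Let $\mathcal S\subset(\R^q)^{\otimes(k+1)}$ consist of the tensors supported on tuples with at most two distinct indices. Besides $\cQ(K)=0$, we require the following two conditions, and the same conditions with $K^{-1}$ in place of $K$.

\begin{enumerate}[(a)]
\item For any distinct colors $c_1,\dots,c_k$, the $rq$ tensors $v_j|_{c_1}\otimes\dots\otimes v_j|_{c_k}$ are linearly independent. Here $v_j|_c$ is the part of the $j$th row of $K$ in color $c$.
\item For any distinct colors $c_1,\dots,c_{k+1}$, let $M_{bc}$ be the block of $K^{-\top}$ with row color $c_b$ and column color $c$. Then the map
\[
(W^{(1)},\dots,W^{(r)})\longmapsto\sum_{c=1}^r(M_{1c}\otimes\dots\otimes M_{k+1,c})W^{(c)}
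\]
is injective on $\mathcal S^r$.
\end{enumerate}

\emph{These conditions suffice.} Take a $(k+1)$-tuple $\mathbf i$ with exactly two distinct indices, of different colors. Prefixing it with one index from each of the other $k$ colors gives a full tuple. By (a), the $u$-coefficient of every $W_j$ at $\mathbf i$ is zero. So $W_j$ is a sum of $r$ tensors from $\mathcal S$, each supported within one color. Next consider the $v$-coefficients of $x$ at $(j,\dots,j,j_1,\dots,j_{k+1})$, where $j_1,\dots,j_{k+1}$ range over the $k+1$ colors other than that of $j$, one color for each position. These tuples are full, so (b) gives $W_j=0$. The conditions on $K^{-1}$ give the exchanged statement.

\emph{They can be met together.} For each choice of colors, each condition says that a matrix with polynomial entries in $K$, or in $K^{-1}$, has full column rank. The same is true of $\cQ(K)=0$. If such a condition holds for one matrix, possibly singular, it holds for almost every matrix. Inversion preserves null sets, so we may treat the conditions separately. Take $q=2^\ell$ with $\ell$ large.

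For $\cQ(K)=0$, use a block diagonal matrix with blocks $K_0$ from \eqref{eq:K0}. For (a), note that $q^k\ge rq$, and choose the rows so that the tensors are distinct standard basis tensors.

For (b), let $O_\phi$ be the rotation of $\R^2$ by $\phi$ radians, and take $M_{bc}=(O_{b\cdot c})^{\otimes\ell}$. Fix $c\ne c'$ and put
\[
M_b=M_{bc}^\top M_{bc'}=(O_{b(c'-c)})^{\otimes\ell}.
\]
No nonzero integer is a multiple of $\pi/2$, so the largest absolute entry of $M_b$ tends to zero as $\ell\to\infty$. The symmetric matrix $O_\phi\circ O_\psi$ has eigenvalues $\cos(\phi\pm\psi)$. So $\|M_a\circ M_b\|\to0$ for $a\ne b$ as well.

Every element of $\mathcal S$ is an orthogonal sum of at most $2^k$ tensors, each with a fixed pattern of equal indices. Since $k+1\ge3$, such a pattern has at most one singleton block. Any two patterns therefore have a position that lies in a nonsingleton block of both, and Lemma~\ref{lem:angle} applies. Consequently, the largest cosine between any two of the $r$ subspaces $(M_{1c}\otimes\dots\otimes M_{k+1,c})\mathcal S$ tends to zero. Once it is below $1/r$, their sum is direct. This proves (b).
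\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Take $K$ from Lemma~\ref{lem:K} and let $G=H\otimes K$. An index of $G$ is a pair, and we give it the color of its second component. Thus $n_0=tq$. By Lemma~\ref{lem:glue}, it suffices to prove that $\cI\cap\cI'=0$ for large $m$.

Let $\cP$ consist of the set partitions with exactly $r$ blocks, and define $Y_\pi,Y'_\sigma$ by \eqref{eq:Y}. In the tensor space for $K$, let $\mathcal N$ and $\mathcal N'$ be the spans of the $u_{\mathbf i}$ and of the $v_{\mathbf i}$ with $\mathbf i$ not full. A tuple has at most $r$ distinct indices exactly when it is constant on the blocks of some member of $\cP$. Hence
\[
\cI=\sum_\pi U^H_\pi\otimes(Y_\pi\cap\mathcal N),\qquad
\cI'=\sum_\sigma V^H_\sigma\otimes(Y'_\sigma\cap\mathcal N').
\]
By Lemma~\ref{lem:transfer}, we need only show that $x\in Y_\pi\cap Y'_\sigma\cap\mathcal N\cap\mathcal N'$ implies $x=0$ when $\pi,\sigma$ are compatible. We may assume that both have at most $r$ blocks, since otherwise $Y_\pi$ or $Y'_\sigma$ is zero.

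By \eqref{eq:dist}, $x$ is a sum of elements of $U^K_\rho\cap V^K_\tau$, where $\rho\le\pi$ and $\tau\le\sigma$ have $r$ blocks each. Since $\cQ(K)=0$, a pair $\rho,\tau$ contributes only if it has no shared pair, so that its nonsingleton blocks are disjoint. As $h-r=k-1\ge1$, the nonsingleton blocks of either partition cover at least $k$ positions. Equality holds only for a single block of size $k$.

\paragraph{Case 1: one of $\pi,\sigma$ has exactly $r$ blocks.}
By symmetry, let it be $\sigma$. Then $\tau=\sigma$ in every term. If its nonsingleton blocks cover $k$ positions, they form one block, and each contributing $\rho$ has two blocks on the other $k+1$ positions. So $x$ has the form \eqref{eq:form}, up to the order of the positions. If they cover $k+1$ positions, the other $k$ positions must be the only nonsingleton block of $\rho$. Then $x$ has the form \eqref{eq:form} with $u$ and $v$ exchanged. If they cover more, no pair contributes. In each case $x=0$, by Lemma~\ref{lem:K}.

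\paragraph{Case 2: both have fewer than $r$ blocks.}
Let $\pi,\sigma$ have $e$ shared pairs. Each has at most $h-k$ blocks. If $e<k$, the unshared nonsingleton blocks of each would cover at least $k-e+1$ positions. This would require $2e+2(k-e+1)>h$ positions. Hence $e=k$, and $\pi=\sigma$ consists of $k$ pairs and a singleton.

Each of $\rho,\tau$ keeps $k-1$ of these pairs, and they keep none in common. So there is no contribution unless $k=2$. In that case, after reordering the positions, $x=x'+x''$ with
\[
x'=\sum_{i,j}v_j^{\otimes2}\otimes u_i^{\otimes2}\otimes w'_{ij},\qquad
x''=\sum_{i,j}u_i^{\otimes2}\otimes v_j^{\otimes2}\otimes w''_{ij}.
\]
A full tuple uses four colors, so it cannot satisfy both $i_1=i_2$ and $i_3=i_4$. In either basis, at most one of $x',x''$ can therefore have a nonzero coefficient at a given full tuple. Since $x\in\mathcal N\cap\mathcal N'$, both coefficients are zero. Lemma~\ref{lem:K} gives $x'=x''=0$.
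\end{proof}

\begin{thebibliography}{99}

\bibitem[Cardoso(1989)]{cardoso}
Cardoso, J.-F. (1989). Source separation using higher order moments. \emph{Proceedings of ICASSP}, 2109--2112.

\bibitem[Comon(1994)]{comon}
Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing}, 36, 287--314.

\bibitem[Donoho and Stark(1989)]{ds}
Donoho, D. L. and Stark, P. B. (1989). Uncertainty principles and signal recovery. \emph{SIAM Journal on Applied Mathematics}, 49, 906--931.

\bibitem[Erd\H{o}s(1964)]{erdos}
Erd\H{o}s, P. (1964). On extremal problems of graphs and generalized graphs. \emph{Israel Journal of Mathematics}, 2, 183--190.

\bibitem[Erd\H{o}s and Simonovits(1983)]{es}
Erd\H{o}s, P. and Simonovits, M. (1983). Supersaturated graphs and hypergraphs. \emph{Combinatorica}, 3, 181--192.

\bibitem[Guay(2021)]{guay}
Guay, A. (2021). Identification of structural vector autoregressions through higher unconditional moments. \emph{Journal of Econometrics}, 225, 27--46.

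\bibitem[Jiang(2025)]{jiang}
Jiang, Z. (2025). Identification and estimation of simultaneous equation models using higher-order cumulant restrictions. arXiv:2501.06777.

\bibitem[Mesters et~al.(2026)]{mrsz}
Mesters, G., Ribot, \'A., Seigal, A. and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

\bibitem[Mesters and Zwiernik(2024)]{mz}
Mesters, G. and Zwiernik, P. (2024). Non-independent components analysis. \emph{Annals of Statistics}, 52. arXiv:2206.13668.

\bibitem[Mukai(1988)]{mukai}
Mukai, S. (1988). Finite groups of automorphisms of K3 surfaces and the Mathieu group. \emph{Inventiones Mathematicae}, 94, 183--221.

\bibitem[Ribot et~al.(2025a)]{rsz1}
Ribot, \'A., Seigal, A. and Zwiernik, P. (2025a). Orthogonal eigenvectors and singular vectors of tensors. arXiv:2506.19009.

\bibitem[Ribot et~al.(2025b)]{rsz2}
Ribot, \'A., Seigal, A. and Zwiernik, P. (2025b). Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525.

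\end{thebibliography}

\end{document}
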